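# The Limits of Whitening in Sparse Regression with Lagged Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse regression with stationary Gaussian autoregressive errors of fixed order. For designs with independent rows, Nobari and Gibberd show that whitening removes the error variance $v^2$ from the LASSO's squared error bound $v^2s\log p/n$. We determine how much of this gain survives when the regressors are $d$ lags of independent Gaussian white noise series. Let $k=\min(s,d)$. For $d\le n$, $p\gtrsim s^2$ and $n\gtrsim ks\log p$, the minimax rate is $v_k^2s\log p/n$, where $v_k^2$ is the $k$-step forecast error variance. The rate is uniform over the stationary region and is attained by a convex program that does not use the autoregressive coefficients.

We also find the worst-case order of the whitened estimators, provided $d\le s$ and both $n$ and the number of series exceed a fixed power of $s\log p$. For AR(1) errors, the factor $v_k^2$ becomes $v_k^8$ for the best-tuned GLS-LASSO. It becomes $v_k^4$ for the best concave separable penalty, among global minimizers with at most $n$ non-zero entries. If in addition $d\ge v^2$, the unadjusted LASSO is rate optimal, and the GLS-LASSO is worse by a factor of order $v^6$.

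**Keywords:** High-Dimensional Regression, Generalized Least Squares, Autocorrelation, Distributed Lags, Lower Bounds

## 1 Introduction

Consider a regression with $n$ observations and possibly many more covariates,
$$y=X\beta+e,\qquad \mathrm{Cov}(e)=\Gamma=LL^\top. \tag{1}$$
Here $\beta\in\mathbb R^p$ has at most $s$ non-zero entries and $L$ is lower-triangular. The errors follow a stationary Gaussian AR($q$) process with unit innovation variance and marginal variance $v^2$. The LASSO,
$$\hat\beta\in\arg\min_b\Big[\frac1{2n}\|y-Xb\|_2^2+\lambda\|b\|_1\Big], \tag{2}$$
has a squared error bound of order $v^2s\log p/n$, which is large for persistent errors. The generalized least squares (GLS) version first whitens the data with $R=L^{-1}$:
$$\tilde\beta\in\arg\min_b\Big[\frac1{2n}\|R(y-Xb)\|_2^2+\lambda\|b\|_1\Big]. \tag{3}$$

This estimator, and a feasible variant that estimates $R$, were proposed by Chronopoulos et al. [5] and by Nobari and Gibberd [11]. The first paper assumes a restricted eigenvalue (RE) condition on the whitened design. The second derives that condition for sub-Gaussian designs, and concludes that the factor $v^2$ disappears. Its argument uses independence of the rows of $X$, which time-series designs seldom have. We ask how much of $v^2$ can be removed without it.

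Our example takes $m$ independent white noise series and includes $d$ lags of each. Every row and every column of this design is a standard Gaussian vector. Let $k=\min(s,d)$, and let $v_k^2$ be the $k$-step forecast error variance of $e$. Let $M_k$ be the inverse of the smallest eigenvalue of the $k\times k$ moving-average covariance induced by the whitening filter. We obtain the following worst-case squared errors, in units of $s\log p/n$ and up to constants depending on $q$.

| Estimator | AR($q$) | AR(1) |
|---|---|---|
| LASSO (standard upper bound) | $v^2$ | $v^2$ |
| GLS-LASSO, best $\lambda$ | $M_k^2$ | $v_k^8$ |
| GLS loss, best concave separable penalty | $M_k$ | $v_k^4$ |
| Best possible estimator | $v_k^2$ | $v_k^2$ |

The last row needs $d\le n$, $p\gtrsim s^2$ and $n\gtrsim ks\log p$. The middle rows need $d\le s$, with $m$ and $n$ above a fixed power of $s\log p$. The third row concerns global minimizers with at most $n$ non-zero entries. The upper bounds hold for a general class of dependent sub-Gaussian designs, so the example is extremal in that class.

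Since $v_1^2=1$ and $v_k^2\uparrow v^2$, the GLS rate of [11] and the rate of the unadjusted LASSO are the two ends of one scale. Autocorrelation that builds up within $k$ steps cannot be removed by any method.

The closest minimax results concern sequence models. Johnstone and Silverman [7] give lower bounds for correlated noise under conditions that exclude nearly singular covariances. Kotekal and Gao [9] find the sharp rate for equicorrelated noise, and observe that the usual upper bound for the whitened LASSO misses it. We are not aware of a sharp rate for autoregressive noise that holds uniformly up to the unit root.

There are also lower bounds for particular estimators. Pathak and Ma [12] show that the LASSO can be suboptimal for every data-dependent $\lambda$, using a diagonal design with unequal column norms. They also find the minimax rate over all designs with a given smallest eigenvalue. That rate corresponds to $M_k$ here, and can be much larger than $v_k^2$. Zhang et al. [16] construct a design on which separable penalties have bad *local* minima for prediction. The papers [6, 8] show that $\ell_0$ and $\ell_1$ penalties can be suboptimal for variable selection when neighboring signals cancel. Our bounds concern estimation by global minimizers, on a design that is well conditioned until it is whitened. The proof for (3) combines the two effects that Bellec [2] calls the noise barrier and the large signal bias.

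Section 2 introduces the example and the minimax lower bound. Section 3 gives the rates of the whitened estimators and a feasible estimator that is optimal. Section 4 computes exact constants, and Section 5 concludes. Proofs are in the Appendix.

### Notation

We write $\delta=\sqrt{\log p/n}$, with $p\ge3$, and $\|b\|_0$ for the number of non-zero entries of $b$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and maximum-entry norms. The $j$th column of $X$ is $X_j$. Power series are identified with their coefficient sequences, and $*$ is convolution. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $q$ and may change between lines.

## 2 The LASSO with Dependent Regressors

Throughout, $e_t=\phi_1e_{t-1}+\dots+\phi_qe_{t-q}+u_t$ with independent $u_t\sim\mathcal N(0,1)$. We write
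$$\pi(z)=1-\sum_{i=1}^q\phi_iz^i=\prod_{i=1}^q(1-\alpha_iz),\qquad |\alpha_i|<1,\qquad \frac1{\pi(z)}=\sum_{t\ge0}\psi_tz^t.$$
The rows $t>q$ of $R$ apply the filter $\pi$. The first $q$ rows vanish outside the first $q$ columns.

### 2.1 Error Bounds for the LASSO

Define the cone $\mathbb C=\{b:\|b\|_1\le4\sqrt s\|b\|_2\}$.

**Assumption 2.1 (Sub-Gaussian design with memory $k$).** *Let $1\le k\le s$ be an integer. The design is independent of $e$. For all $z\in\mathbb R^n$, all $j$ and all $s$-sparse $b$,*
$$\mathbb E\exp(z^\top X_j)\le\exp(\|z\|_2^2/2),\qquad \mathbb E\exp(z^\top Xb)\le\exp(k\|z\|_2^2\|b\|_2^2/2).$$
*With probability at least $1-2/p$, we have $\|Xb\|_2\ge\frac12\sqrt n\|b\|_2$ for all $b\in\mathbb C$.*

The second inequality is the bilinear sub-Gaussian condition of [11], restricted to sparse $b$, with $k$ in the role of the squared sub-Gaussian constant. For $k=s$ it follows from the first by Hölder's inequality. The rows need not be independent.

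We recall the standard LASSO argument [14, Chapter 7]. Suppose the data are rotated by $W$ and $\lambda\ge2\|X^\top W^\top We\|_\infty/n$. Then the estimation error $\Delta$ satisfies
$$\Delta\in\mathbb C,\qquad n^{-1}\|WX\Delta\|_2^2\le3\lambda\sqrt s\|\Delta\|_2. \tag{4}$$
For $z$ independent of $X$, a union bound gives
$$P\big[\|X^\top z\|_\infty>2\sqrt{\log p}\,\|z\|_2\big]\le2/p. \tag{5}$$
Take $W=I$ and $\lambda=4Kv\delta$ with $K\ge1$, and apply Markov's inequality to $\|e\|_2^2$. With probability at least $1-K^{-2}-4/p$,
$$\|\hat\beta-\beta\|_2^2\le CK^2v^2s\delta^2. \tag{6}$$

### 2.2 The Distributed-Lag Example

Let $x_{a,t}$ be independent standard Gaussian variables. The *lag design* with $m$ series and $d\le n$ lags is
$$X_{t,(a,j)}=x_{a,t-j},\qquad 1\le a\le m,\quad 0\le j<d,\qquad p=md.$$
We write $b_a\in\mathbb R^d$ for the coefficients of series $a$. The case $d=1$ is the independent Gaussian design.

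**Lemma 2.1.** *The lag design satisfies Assumption 2.1 with $k=\min(s,d)$ whenever $n\ge Cks\log p$.*

Filtering in time makes the lags of a series correlated. Define the $k\times k$ Toeplitz matrix $T_k$ by $b^\top T_kb=\|\pi*b\|_2^2$. Apart from edge effects, whitening changes the population Gram matrix from $I_p$ to $I_m\otimes T_d$. Our two measures of persistence at horizon $k$ are
$$v_k^2=\sum_{t<k}\psi_t^2,\qquad M_k=\|T_k^{-1}\|_2.$$
Both are non-decreasing in $k$, and $M_k\ge\|\pi\|_2^{-2}\ge4^{-q}$. Let $\Psi_k$ be the lower-triangular Toeplitz matrix with first column $(\psi_0,\dots,\psi_{k-1})^\top$.

**Lemma 2.2 (Persistence at horizon $k$).** *For every stationary AR($q$) model and every $k\ge1$:*

*(a) $\|\Psi_k\|_2^2\asymp M_k\le Ck^{2q}$. Some unit vector $w\in\mathbb R^k$ has $w^\top T_kw\le C/M_k$ and $\|w\|_\infty\le C/\sqrt k$.*

*(b) $M_{2k}\le CM_k$ and $v_{2k}\le Cv_k$.*

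*(c) $v_k^2\le C\max_{j\le k}M_j/j$.*

*(d) $c\,v_k^{4q/(2q-1)}\le M_k\le Cv_k^4$.*

The constants do not depend on the roots, which may be repeated or arbitrarily close to the unit circle. For AR(1) errors we have $v_k^2\asymp\min(k,v^2)$, and (d) gives $M_k\asymp v_k^4$.

**Proposition 2.1 (Minimax lower bound).** *Take the lag design with $p\ge Cs$ and $k=\min(s,d)$. For every stationary $\phi$ and every estimator $\beta^\dagger$, which may use $\phi$,*
$$\sup_{\|\beta\|_0\le s}P\Big[\|\beta^\dagger-\beta\|_2^2\ge c\,v_k^2\,\frac{s\log(p/s)}n\Big]\ge\frac12.$$

The proof hides clusters of $j$ consecutive lags whose shape the filter nearly annihilates. Each cluster can have squared norm of order $M_j\log(p/s)/n$, and there is room for about $s/j$ of them. Lemma 2.2(c) supplies a cluster length for which the total reaches the forecast variance.

## 3 Regularized Generalized Least Squares

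### 3.1 GLS-LASSO and Non-Convex Penalties

We treat (3), its feasible variants and non-convex alternatives together, as minimizers of
$$\frac1{2n}\|\hat R(y-Xb)\|_2^2+\sum_{j=1}^p\rho(|b_j|). \tag{7}$$

**Proposition 3.1 (Error bounds after whitening).** *Let Assumption 2.1 hold, with $n\ge Cks\log p$ and $\hat R=R$. With probability at least $1-C/p$, every minimizer $b$ of (7) satisfies:*

*(a) $\|b-\beta\|_2^2\le CM_k^2s\delta^2$, if $\rho(t)=2^{q+3}\delta t$;*

*(b) $\|b-\beta\|_2^2\le CM_ks\delta^2$, if $\rho(t)=18\delta^2\mathbf 1\{t>0\}$.*

To show that these bounds are sharp, take the lag design with
$$d\le s,\qquad \min(m,n)\ge\Lambda^{15},\qquad\text{where }\Lambda=s(1+M_d)\log p. \tag{8}$$
As $M_d\le Cs^{2q}$, the size condition holds once $m$ and $n$ exceed a fixed power of $s\log p$, whatever the value of $\phi$.

We call $\hat R$ *admissible* if its rows $t>q$ apply a common filter of order $q$, its first $q$ rows vanish outside the first $q$ columns, and $\|\hat R-R\|_\infty\le\Lambda^{-7}/v$. We call $\rho$ *admissible* if it is finite, non-decreasing and subadditive, with $\rho(0)=0$. This covers all non-negative concave penalties vanishing at zero, including $\ell_1$, SCAD, MCP and $\ell_0$.

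**Proposition 3.2 (Lower bounds after whitening).** *Under (8), each statement below holds for some $s$-sparse $\beta$ with probability $1-o(1)$ as $p\to\infty$, uniformly in $\phi,s,d,n$.*

*(a) For every admissible $\hat R$ and every $\lambda>0$, every minimizer $b$ of (7) with $\rho(t)=\lambda t$ satisfies*
$$\|b-\beta\|_2^2\ge cM_d^2s\delta^2.$$

*(b) For every admissible $\hat R$ and $\rho$, every global minimizer $b$ of (7) with $\|b\|_0\le n$ satisfies*
$$\|b-\beta\|_2^2\ge cM_ds\delta^2.$$

Each statement is simultaneous in the rotation and the penalty. These may therefore be chosen from the data, or by an oracle that knows $\beta$.

The penalty must be strong enough to exclude irrelevant columns, whose scores have order $\delta$. Whitening does not reduce this level, but it flattens the loss by a factor $M_d$ along certain lag profiles. An $\ell_1$ penalty then biases such profiles by about $M_d\delta$ per coefficient. A non-convex penalty can avoid this bias, but it still prefers to delete a profile whose coefficients are a small multiple of $\sqrt{M_d}\,\delta$.

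By Lemma 2.2(d), both rates are of the optimal order $v_d^2$ if and only if $v_d$ is bounded. For AR(1) errors with $d\ge v^2$ we have $v_d\asymp v$. The LASSO bound (6) is then optimal, while the GLS-LASSO loses a factor $v^6$ and the estimators in (b) lose at least $v^2$. No larger loss relative to (6) is possible in the setting of Proposition 3.1, for any $q$, because $M_k^2\le Cv^8$.

### 3.2 A Feasible Estimator with the Optimal Rate

Split time into $N=\lfloor n/B\rfloor$ blocks of length $B$, discarding the remainder. Let $\mathcal M(z)$ be the $B\times N$ matrix whose columns are the blocks of $z$. Within a block, the errors are the sum of a forecast made from the first $q$ values and a forecast error. The forecasts may be very large, but they lie in a common $q$-dimensional space. Thus $\mathcal M(e)$ is a matrix of rank at most $q$ plus one whose entries have variance at most $v_B^2$.

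This suggests the convex program
$$(\check\beta,\check\Theta)\in\arg\min_{b,\Theta}\Big[\|\mathcal M(y-Xb)-\Theta\|_F+\frac{\|\Theta\|_*}{\sqrt{2q}}+4\sqrt{\log p}\,\|b\|_1\Big]. \tag{9}$$
The square-root loss comes from [3]. Nuclear norm penalties for low-rank nuisance terms are used in panel data by [10], and with a square-root loss by [4]. Here the panel is formed from a single series.

**Proposition 3.3 (Feasible error bound).** *There is an integer $C_1=C_1(q)$ with the following property. Let Assumption 2.1 hold, with $B=C_1k$ and $n\ge Cks\log p$. For every stationary $\phi$ and every $s$-sparse $\beta$, with probability at least $1-C/p$,*
$$\|\check\beta-\beta\|_2^2\le C\,v_k^2\,\frac{s\log p}n.$$

For the lag design with $p\ge Cs^2$, this matches Proposition 2.1. The estimator uses $q$ and $k$, but neither $\phi$ nor the noise scale. The sample size requirement does not involve $v$. Since $v_k^2\le Ck^{2q-1}$ by Lemma 2.2, the bound also stays finite as the roots approach the unit circle.

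## 4 Exact Constants and Numerical Values

The loss from whitening already appears at fixed coefficients and moderate autocorrelation.

**Corollary 4.1.** *Fix $\phi$, $d$ and $g$. Let $\beta$ have fixed non-zero values on all lags of the first $g$ series and vanish elsewhere, so that $s=gd$. Let $m,n\to\infty$ with $(\log p)^{16}\le n$. Then, in probability,*
$$\frac n{2\log p}\inf_{\lambda>0}\|\tilde\beta-\beta\|_2^2\to\|\pi\|_2^2\sum_{a=1}^g\|T_d^{-1}\mathrm{sign}(\beta_a)\|_2^2.$$
*The same limit holds for the feasible estimator of [11], which fits $\phi$ by least squares to LASSO residuals, if its first stage uses $\lambda=K\delta$ with fixed $K>4v$. For the unadjusted LASSO with $\lambda=(1+\gamma)\sqrt2v\delta$ and fixed $\gamma>0$, the corresponding limit is $(1+\gamma)^2v^2s$.*

Take AR(1) errors with $\phi>0$, and positive coefficients. Solving the tridiagonal system, the ratio of the GLS-LASSO limit to the LASSO limit, as $\gamma\downarrow0$, is
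$$\frac{1-\phi^4}d\sum_{j=1}^d\Big[\frac{(1-\phi^j)(1-\phi^{d+1-j})}{(1-\phi)^2(1+\phi^{d+1})}\Big]^2.$$
The table evaluates this formula at the non-zero autocorrelations simulated in [11]. Values above one favor the unadjusted LASSO.

| | $d=1$ | $d=2$ | $d=4$ | $d=12$ |
|---|---|---|---|---|
| $\phi=0.5$ | 0.60 | 1.67 | 4.59 | 10.8 |
| $\phi=0.9$ | 0.10 | 0.42 | 2.61 | 77.2 |
| $\phi=0.99$ | 0.01 | 0.04 | 0.26 | 10.3 |

The first column shows the gain for independent rows. At $\phi=0.5$, one additional lag reverses it. These are limiting values, and we make no claim about the speed of convergence.

## 5 Discussion

We have determined the benefit that can be drawn from autoregressive errors once the rows of a sub-Gaussian design are allowed to be dependent. First, the best achievable noise level is the forecast variance at a horizon set by the design. Second, whitening followed by a separable penalty misses this level on lagged regressors, and can do worse than ignoring the autocorrelation. Third, a single convex program attains the level without fitting an autoregression.

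Several restrictions remain. The innovations are Gaussian, and the constants depend on $q$. The exponent in (8) has not been optimized. Proposition 3.2 does not cover penalties that couple lags, or procedures that refit after selection, although Proposition 2.1 does. We also do not know how to choose the block length in (9) optimally when $k$ is unknown.

## 6 Appendix

### 6.1 Preliminaries

We use the following standard facts [13, 14].

- **Hanson–Wright.** For standard Gaussian $x$, $P[|x^\top Ax-\mathrm{tr}A|>t]\le2\exp(-c\min\{t^2/\|A\|_F^2,\,t/\|A\|_2\})$.
- **Gaussian norms.** If $z\sim\mathcal N(0,\Sigma)$, then $\|z\|_2\le\sqrt{\mathrm{tr}\Sigma}+\sqrt{2t\|\Sigma\|_2}$ with probability at least $1-\exp(-t)$. With the same probability, an $n\times j$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt j+\sqrt{2t}$.
- **Nets.** The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$. An operator norm is at most twice the maximum of the bilinear form over such nets. For a symmetric matrix, the absolute quadratic form suffices.
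- **Fano.** Suppose $J\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log J$ from a common law. Then every test between them errs with probability at least $1/2$ under one of them.

Sort the entries of $b\in\mathbb C$ by magnitude and group them $s$ at a time. This writes $b$ as a sum of $s$-sparse vectors with
$$\sum_i\|b^{(i)}\|_2\le\|b\|_2+\|b\|_1/\sqrt s\le5\|b\|_2. \tag{10}$$

**Lemma 6.1.** *Let $\mu$ be a finitely supported sequence on $\mathbb Z$, with restriction $\mu_{[n]}$ to $1,\dots,n$. Then $\|R\mu_{[n]}\|_2\le\|\pi*\mu\|_2$. In particular, $R^\top R\preceq T_n$ and $\|R\|_2\le2^q$.*

*Proof.* Put $Y=\sum_t(\pi*\mu)_tu_t$. Then $\mathrm{Cov}(e_t,Y)=(\psi*\pi*\mu)_t=\mu_t$, so $\mathrm{Cov}(Re,Y)=R\mu_{[n]}$. The entries of $Re$ are orthonormal, and Bessel's inequality gives the claim. For the consequences, take $\mu$ supported on $1,\dots,n$ and use $\|\pi\|_1\le2^q$. ∎

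This classical projection argument also gives $\|R^\top R\|_2\le\|T_n\|_2$ for all $q$, which [11] proves for $q\le2$ and conjectures in general.

**Lemma 6.2 (Deleting directions).** *There is a constant $c_0>0$ with the following property. Let Assumption 2.1 hold with $n\ge Cks\log p$. Let $\Pi$ be an orthogonal projection, independent of $X$, whose kernel has dimension at most $c_0n/k$. With probability at least $1-3/p$, we have $\|\Pi Xb\|_2\ge\frac14\sqrt n\|b\|_2$ on $\mathbb C$.*

*Proof.* Condition on $\Pi$, and let its kernel have dimension $j$. Take a net of size $9^j$ for the unit sphere of the kernel, and one of size $(9p)^s$ for the $s$-sparse unit vectors. The bilinear tail bound and (10) give, with probability at least $1-1/p$,
$$\|(I-\Pi)Xb\|_2\le C\sqrt{k(j+s\log p)}\,\|b\|_2\quad\text{on }\mathbb C.$$
For suitable constants this is at most $\frac14\sqrt n\|b\|_2$. Subtract it from the RE bound. ∎

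We also need a decomposition over blocks. Split $1,\dots,n$ into blocks of length $B>q$, the last possibly shorter. Call the first $q$ times of each block *initial*. Let $\mathcal H$ consist of the vectors $z$ with $(\pi*z)_t=0$ at all other times, so that $\dim\mathcal H\le q\lceil n/B\rceil$.

For $z\in\mathbb R^n$, let $z^\circ\in\mathcal H$ agree with $z$ at the initial times. On the non-initial part $I$ of a block, solving the recursion gives
$$(z-z^\circ)_I=\Psi_{|I|}(Rz)_I. \tag{11}$$

### 6.2 Proofs for Section 2

*Proof of Lemma 2.1.* Each column is standard Gaussian. By Young's inequality, the Gaussian variable $z^\top Xb$ has variance at most
$$\|z\|_2^2\sum_a\|b_a\|_1^2\le\min(d,\|b\|_0)\|z\|_2^2\|b\|_2^2.$$
This proves both moment bounds.

For a $2s$-sparse unit vector $b$, the covariance of $Xb$ has trace $n$ and norm at most $2k$. Hanson–Wright gives $|n^{-1}\|Xb\|_2^2-1|\le0.01$ outside an event of probability $2\exp(-cn/k)$. Take a union bound over a net of size $(9p)^{2s}$. With probability at least $1-2/p$, all principal submatrices of $X^\top X/n-I$ of size at most $2s$ have norm at most $0.02$. By (10), $n^{-1}\|Xb\|_2^2\ge(1-25\cdot0.02)\|b\|_2^2$ on $\mathbb C$. ∎

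*Proof of Lemma 2.2.* For $|\zeta|=1$ and $t>0$, put
$$F(\zeta,t)=\prod_{i=1}^q(t+|\zeta-\alpha_i|)^{-2}.$$
Integrals are taken against the uniform probability measure on the circle.

**(a)** Let $r=k/(k+1)$, so that $1/3\le r^k\le1/2$. Since $|\zeta-r\alpha_i|\ge1-r\ge1/(2k)$, we have $1/k+|\zeta-\alpha_i|\le4|\zeta-r\alpha_i|$. Hence
$$|\pi(r\bar\zeta)|^{-2}\le16^qF(\zeta,1/k). \tag{12}$$
The first $k$ entries of $\pi*b$ are $\Psi_k^{-1}b$, so $M_k\le\|\Psi_k\|_2^2$. Conjugating $\Psi_k$ by $\mathrm{diag}(r^t)$ gives the Toeplitz matrix with entries $\psi_tr^t$. Therefore
$$M_k\le\|\Psi_k\|_2^2\le9\max_\zeta|\pi(r\zeta)|^{-2}\le C\max_\zeta F(\zeta,1/k)\le Ck^{2q}. \tag{13}$$

For the reverse bound, let $h=\lceil k/(q+1)\rceil$ and
$$\omega(z)=\big[h^{-1}(1+z+\dots+z^{h-1})\big]^{q+1}.$$
This polynomial has degree below $k$. Its coefficients lie in $[0,1/h]$ and sum to one, so $\|\omega\|_2^2\ge1/k$. Multiplying one factor by $1-z$ turns it into $(1-z^h)/h$. Thus $\|(1-z)^i\omega\|_2\le(2/h)^ih^{-1/2}$ for $i\le q$.

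Put $b(z)=\omega(\zeta z)$. Expanding $\pi$ by means of $1-\alpha z=\bar\zeta\{(\zeta-\alpha)+\alpha(1-\zeta z)\}$ gives
$$\|\pi*b\|_2^2\le h^{-1}\prod_i(|\zeta-\alpha_i|+2/h)^2\le\frac C{kF(\zeta,1/k)}.$$
The real or the imaginary part of $b$ has squared norm at least $1/(2k)$. Normalize that part to obtain $w$. As $\pi$ is real, $w^\top T_kw\le C/F(\zeta,1/k)$, and also $\|w\|_\infty\le C/\sqrt k$. Maximizing over $\zeta$ proves (a), together with
$$M_k\asymp\max_\zeta F(\zeta,1/k). \tag{14}$$

**(b)** The first claim follows from (14). For the second, let $h=\lceil k/q\rceil$ and write
$$\prod_i(1-\alpha_i^hz^h)=1+\sum_{l=1}^qa_lz^{lh},\qquad \sum_l|a_l|\le2^q-1.$$
Dividing by $\pi$ leaves a polynomial of degree at most $q(h-1)<k$. Hence $\psi_t=-\sum_la_l\psi_{t-lh}$ for $t\ge k$, where $\psi$ vanishes at negative times. Applying this for $k\le t<k+h$ gives $v_{k+h}\le2^qv_k$. Repeating $q$ times gives $v_{2k}\le2^{q^2}v_k$.

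**(c)** Parseval's identity and (12) give $v_k^2\le9\sum_t\psi_t^2r^{2t}\le C\int F(\zeta,1/k)$.

Let $\zeta_i$ be a point of the circle nearest to $\alpha_i$, and put $t_i=1/k+1-|\alpha_i|$. On the part of the circle where $\alpha_i$ is a root nearest to $\zeta$, we have for all $l$
$$t_i+|\zeta_i-\alpha_l|\le1/k+2|\zeta-\alpha_i|+|\alpha_i-\alpha_l|\le4(1/k+|\zeta-\alpha_l|).$$
Use this to bound the factors $l\ne i$ of $F$. For the remaining factor, $1/k+|\zeta-\alpha_i|\ge(t_i+|\zeta-\zeta_i|)/3$, so its integral is at most $C/t_i$. Since $|\zeta_i-\alpha_i|\le t_i$, this part of the circle contributes at most $Ct_iF(\zeta_i,t_i)$.

The integer $j=\lceil1/t_i\rceil$ satisfies $j\le k$ and $1/j\le t_i\le3/j$. By (14), the contribution is at most $CM_j/j$. Summing over $i$ proves (c).

**(d)** By (a), $M_j/j\le CM_j^{1-1/(2q)}$. Part (c) and monotonicity give the lower bound.

For the upper bound, let $\mu=\min_\zeta|\pi(r\zeta)|\le2^q$. The function $\pi(r\zeta)$ has Lipschitz constant at most $C$, so its modulus is at most $2\mu$ on an arc of measure $c\mu$. Using (b),
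$$\frac c\mu\le\int|\pi(r\zeta)|^{-2}=\sum_t\psi_t^2r^{2t}\le v_k^2+\sum_{i\ge0}4^{-2^i}v_{2^{i+1}k}^2\le Cv_k^2.$$
Finally, $M_k\le9\mu^{-2}$ by (13). ∎

*Proof of Proposition 2.1.* Choose $j\le k$ with $M_j/j\ge cv_k^2$, and a unit vector $w\in\mathbb R^j$ with $\|\pi*w\|_2^2=1/M_j$. The lags of each series contain $\lfloor d/j\rfloor$ disjoint windows of length $j$. From all these windows, form $g=\lfloor s/j\rfloor\ge s/(2j)$ disjoint groups of a common size $Q\ge p/(4s)$.

A word in $\{1,\dots,Q\}^g$ selects one window from each group. Placing $\theta w$ on each selected window defines an $s$-sparse vector. A Hamming ball of radius $g/2$ contains at most $2^gQ^{g/2}$ words. Greedy selection therefore gives $J\ge Q^{g/4}\ge16$ words at mutual distance at least $g/2$. The corresponding vectors have squared distance at least $g\theta^2$.

Set each series to zero outside the $n+d-1$ observed times, and apply Lemma 6.1 to $\mu=\sum_a\beta_a*x_a$. The divergence of the law of $(X,y)$ from its law at $\beta=0$ is
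$$\tfrac12\mathbb E\|RX\beta\|_2^2\le\tfrac12(n+d-1)\sum_a\|\pi*\beta_a\|_2^2\le n(q+1)g\theta^2/M_j.$$
The last step uses $d\le n$ and the fact that at most $q+1$ filtered windows overlap at any point.

Take $\theta^2=M_j\log Q/\{16(q+1)n\}$, so that the divergence is at most $\frac14\log J$. By Fano's inequality, for one of these vectors the squared error is at least $g\theta^2/4$ with probability at least $1/2$. Finally, $g\theta^2\ge c(M_j/j)s\log(p/s)/n$. ∎

### 6.3 Proof of Proposition 3.1

Take $B$ to be a large constant multiple of $k$, so that $\dim\mathcal H\le c_0n/k$. Let $\Pi$ project onto $\mathcal H^\perp$. By (11) and Lemma 2.2(a,b),
$$\|\Pi z\|_2^2\le\|z-z^\circ\|_2^2\le CM_k\|Rz\|_2^2.$$
Lemma 6.2 now gives
$$n^{-1}\|RXb\|_2^2\ge c\|b\|_2^2/M_k\quad\text{on }\mathbb C. \tag{15}$$

**(a)** With probability at least $1-C/p$, we have $\|Re\|_2\le2\sqrt n$ and, by (5), $\|X^\top R^\top Re\|_\infty/n\le2^{q+2}\delta$. Combine (4) and (15).

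**(b)** Condition on $X$ and take a union bound over column sets $J$. With probability at least $1-2/p$, the projection of $Re$ onto the span of $RX_J$ has squared norm at most $9|J|\log p$ for every $J$. For $\Delta=b-\beta$ this implies
$$(Re)^\top RX\Delta\le\tfrac14\|RX\Delta\|_2^2+9(\|b\|_0+s)\log p.$$
Comparing the objective at $b$ and at $\beta$ gives
$$\tfrac14\|RX\Delta\|_2^2+9\|b\|_0\log p\le27s\log p.$$
Thus $\Delta$ is $4s$-sparse and lies in $\mathbb C$. Apply (15). ∎

### 6.4 Proofs of Proposition 3.2 and Corollary 4.1

Write $M=M_d$ and $T=T_d$, and take $p$ large. Let $S$ contain all lags of the first $\lfloor s/d\rfloor$ series, so that $s/2\le|S|\le s$. All coefficient vectors $\beta$ below are supported in $S$. Put $A=R^\top R$, $\hat A=\hat R^\top\hat R$ and
$$G=I_m\otimes T,\qquad \hat G=X^\top\hat AX/n,\qquad \xi=X^\top Ae/n,\qquad \hat\xi=X^\top\hat Ae/n.$$

Write $\sqrt n\xi_j=\nu Z_j$, where $\nu=\|Ae\|_2/\sqrt n$. Given $e$, the $Z_j$ are standard Gaussian and independent across series. Define $\tau$ by $mP[|Z_1|>\tau]=2\Lambda^6$. By (8), $c\sqrt{\log p}\le\tau\le\sqrt{2\log p}$. Let $\epsilon=(\log p)^{-1/2}$ and $K_0=2(4^q+6)$.

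**Lemma 6.3.** *With probability $1-o(1)$, the following hold for all admissible $\hat R$.*

*(i) $\|\hat G-G\|_\infty\le C\Lambda^{-7}$ and $\sqrt n\|\hat\xi-\xi\|_\infty\le C\Lambda^{-6}$.*

*(ii) $|b^\top\hat Gb'|\le C\Lambda\|b\|_2\|b'\|_2$ for all $2n$-sparse $b,b'$.*

*(iii) $\nu=\|\pi\|_2+o(1)$. More than $\Lambda^6$ indices have $|Z_j|>\tau$, and at most $\Lambda^7$ have $|Z_j|\ge\tau-K_0\epsilon$.*

*(iv) $\|\xi_S\|_2^2+\xi_S^\top G_{SS}^{-1}\xi_S\le\epsilon s\delta^2$.*

*Proof.* (i) The matrix $A$ has norm at most $4^q$ and agrees with $T_n$ outside two $q\times q$ corners. Hence $\|\mathbb EX^\top AX/n-G\|_\infty\le C/n$. Each $X_i^\top AX_j$ is a Gaussian quadratic form whose matrix has rank at most $n$ and norm at most $4^q$. Hanson–Wright and a union bound give $\|X^\top AX/n-G\|_\infty\le C\delta\le C\Lambda^{-7}$.

The difference $\hat A-A$ is a combination of $2q+1$ fixed shift matrices and $2q^2$ fixed single-entry matrices. Its coefficients are at most $C\Lambda^{-7}/v$. With probability $1-o(1)$, all columns satisfy $\|X_j\|_2^2\le2n$, and $\|e\|_2^2\le nv^2\log p$. The column bound completes the first claim. Applying (5) to the image of $e$ under each fixed matrix gives the second.

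(ii) The columns with a given lag form a standard Gaussian matrix. By a union bound, for every lag, all its submatrices with at most $2n$ columns have norm at most $C\sqrt{n\log p}$. Summing over lags gives $\|Xb\|_2^2\le Cdn\log p\,\|b\|_2^2$ for $2n$-sparse $b$. Now use $\|\hat A\|_2\le C$ and $d\log p\le\Lambda$.

(iii) The variable $n\nu^2$ has mean $\mathrm{tr}A=n\|\pi\|_2^2+O(1)$ and variance $O(n)$. Using one lag per series, the number of exceedances of $\tau$ is binomial with mean $2\Lambda^6$. Chebyshev's inequality proves the first two claims. As $\tau\epsilon\le\sqrt2$, Mills' ratio gives $P[|Z_1|\ge\tau-K_0\epsilon]\le CP[|Z_1|>\tau]$. The last count therefore has mean at most $Cd\Lambda^6=o(\Lambda^7)$, and Markov's inequality applies.

(iv) We have $\mathrm{Cov}(\xi)=\mathbb EX^\top AX/n^2$. The left side thus has mean at most $C(s+Ms^2/n)/n\le Cs/n$. Apply Markov's inequality. ∎

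We work on this event from now on. For a minimizer $b$ of (7), put $\Delta=b-\beta$. Let $\eta=\hat\xi-\hat G\Delta$ be the negative gradient of the loss at $b$. Following [15], define the threshold levels
$$\vartheta_j=\inf_{t>0}\{\hat G_{jj}t/2+\rho(t)/t\}.$$

**Lemma 6.4 (An accurate fit needs a strong penalty).** *Let $\hat R$ and $\rho$ be admissible. If $\|b\|_0\le n$ and $\|\Delta\|_2\le\Lambda/\sqrt n$, then*
$$\min_j\vartheta_j\ge(1-o(1))\|\pi\|_2\tau/\sqrt n\ge c\delta, \tag{16}$$
$$\eta_S=\xi_S-G_{SS}\Delta_S+r,\qquad \|r\|_\infty\le C\Lambda^{-2}/\sqrt n. \tag{17}$$

*Proof.* Moving $b_j$ by $t$ raises the penalty by at most $\rho(|t|)$. Neither such a move, nor setting $b_j$ to zero, can lower the objective. Hence
$$|\eta_j|\le\vartheta_j\ \text{ for all }j,\qquad |\eta_j|+\hat G_{jj}|b_j|\ge\vartheta_j\ \text{ if }b_j\ne0. \tag{18}$$

Call $j$ *exceptional* if $j\in S$, or $\sqrt n|\Delta_j|>\epsilon$, or $\sqrt n|(\hat G\Delta)_j|>\epsilon$. By Lemma 6.3(ii), $n\|(\hat G\Delta)_J\|_2^2\le C\Lambda^4$ whenever $|J|\le n$. Since $C\Lambda^4/\epsilon^2<n$, there are at most $C\Lambda^5<\Lambda^6$ exceptional indices. Every other index satisfies $|\sqrt n\eta_j-\nu Z_j|\le2\epsilon$.

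By (iii), some non-exceptional $i$ has $|Z_i|>\tau$. So (18) gives $\sqrt n\vartheta_i\ge\nu\tau-2\epsilon$. All diagonal entries of $\hat G$ equal $\|\pi\|_2^2+O(\Lambda^{-7})$, which implies $\vartheta_j\ge(1-C\Lambda^{-7})\vartheta_i$. Thus $\sqrt n\vartheta_j\ge\nu\tau-3\epsilon$ for all $j$, proving (16).

If $j$ is non-exceptional and $b_j\ne0$, the second part of (18) now gives $|Z_j|\ge\tau-K_0\epsilon$. Hence $\|\Delta\|_0\le2\Lambda^7$ and $\|\Delta\|_1\le\Lambda^5/\sqrt n$. Since $G$ has no entries linking $S$ to its complement, (17) follows from (i). ∎

*Proof of Proposition 3.2(a).* We first show that, almost surely, all $\ell_1$ minimizers have at most $n$ non-zero entries. Suppose a set $J$ of $n+1$ entries is non-zero. The optimality conditions put $\mathrm{sign}(b_J)$ in the row space of $X_J$. Appending that sign vector as a last row then gives a singular square matrix.

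For fixed $J$ and signs, the determinant is a non-zero polynomial in the regressors. To see this, concatenate the series so that the entries of $X_J$ are $x_{t+j_i}$ with $j_1<\dots<j_{n+1}$. The variable $x_{1+j_1}$ occurs only in the top-left entry. Its cofactor is a smaller determinant of the same form, and induction ends at $\pm1$. These finitely many determinants are therefore almost surely non-zero.

Take $w\in\mathbb R^d$ from Lemma 2.2(a), and let $\sigma=\mathrm{sign}(w)$, with $\mathrm{sign}(0)=1$. Give each series in $S$ these signs, and magnitudes above $\Lambda/\sqrt n$. If $\|\Delta\|_2>\Lambda/\sqrt n$, the claim holds because $\Lambda/\sqrt n\ge M\sqrt s\,\delta$.

Otherwise, $b_S$ has the correct signs, so $\eta_S=\lambda\,\mathrm{sign}(\beta_S)$. Here $\vartheta_j=\lambda$. Lemmas 6.3(iv) and 6.4 give
$$\|\Delta_S\|_2\ge(1-o(1))\frac{\|\pi\|_2\tau}{\sqrt n}\,\|G_{SS}^{-1}\mathrm{sign}(\beta_S)\|_2-o(M\sqrt s\,\delta). \tag{19}$$
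As $\|w\|_1\ge1/\|w\|_\infty\ge c\sqrt d$, Cauchy–Schwarz gives
$$\sqrt d\,\|T^{-1}\sigma\|_2\ge\sigma^\top T^{-1}\sigma\ge\frac{\|w\|_1^2}{w^\top Tw}\ge cdM.$$
Thus $\|G_{SS}^{-1}\mathrm{sign}(\beta_S)\|_2\ge cM\sqrt s$, and (19) proves the claim. ∎

*Proof of Proposition 3.2(b).* With the same $w$, put $\beta_a=\sqrt{\gamma Md}\,\delta w$ on each series in $S$. The constant $\gamma\in(0,1)$ is chosen at the end, and the constants below do not depend on it. We have $\beta^\top G\beta\le C\gamma s\delta^2$.

Let $h=\sqrt{\gamma M}\,\delta/4$. Entries of $w$ below $1/(2\sqrt d)$ in magnitude carry at most a quarter of its squared norm, and $\|w\|_\infty\le C/\sqrt d$. So at least $2c_1s$ entries of $\beta$ have magnitude at least $2h$, for some constant $c_1\in(0,1)$.

Suppose that $\|\Delta\|_2^2\le c_1sh^2$. Then Lemma 6.4 applies, and at least $c_1s$ entries of $b_S$ have magnitude at least $h$. We show that setting $b_S$ to zero lowers the objective.

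By (16), $\rho(t)\ge t\vartheta_j-\hat G_{jj}t^2/2\ge c\delta t$ for $t\le c\delta$. Monotonicity and $M\ge4^{-q}$ give $\rho(h)\ge c\sqrt\gamma\,\delta^2$. The penalty therefore falls by at least $c\sqrt\gamma\,s\delta^2$.

By (17) and Lemma 6.3(i), the loss rises by
$$b_S^\top\eta_S+\tfrac12b_S^\top\hat G_{SS}b_S\le b_S^\top(G_{SS}\beta_S+\xi_S+r)-\tfrac12b_S^\top G_{SS}b_S+C\Lambda^{-7}\|b_S\|_1^2.$$
The last term is $o(\delta^2)$, because $\|b_S\|_1^2\le Cs^2M\delta^2$. Maximizing the other terms over $b_S$ bounds them by
$$\tfrac32\big(\beta^\top G\beta+\xi_S^\top G_{SS}^{-1}\xi_S+M\|r\|_2^2\big)\le(C\gamma+o(1))s\delta^2.$$
For a small $\gamma=\gamma(q)$, the penalty falls by more than the loss rises. This contradicts global optimality. Hence $\|\Delta\|_2^2>c_1sh^2=c_1\gamma Ms\delta^2/16$. ∎

*Proof of Corollary 4.1.* Here $\Lambda$ is a fixed multiple of $\log p$. So (8) eventually holds, $\tau\sim\sqrt{2\log p}$, and the non-zero coefficients exceed $\Lambda/\sqrt n$. If $\|\Delta\|_2>\Lambda/\sqrt n$, the normalized error diverges. Otherwise (19) applies. This gives the lower bound for all admissible $\hat R$.

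For the upper bound, fix $\gamma>0$ and take $\lambda=(1+\gamma)\sqrt2\|\pi\|_2\delta$. Define $b=\beta+\Delta$, where $\Delta$ vanishes off $S$ and
$$\Delta_S=\hat G_{SS}^{-1}\{\hat\xi_S-\lambda\,\mathrm{sign}(\beta_S)\}=-\lambda G_{SS}^{-1}\mathrm{sign}(\beta_S)+o_P(\delta).$$
With probability tending to one, $b_S$ has the correct signs and $\max_j|Z_j|\le\sqrt{2\log p}$. For $j\notin S$, it follows that
$$|\eta_j|\le\|\hat\xi\|_\infty+C\Lambda^{-7}\|\Delta\|_1<\lambda.$$
Thus $b$ is the unique minimizer, and letting $\gamma\downarrow0$ gives the limit. The same construction treats the unadjusted LASSO. In that case $\hat A=I$, $G=I$, $\|\hat G-G\|_\infty=O_P(\delta)$ and $\nu=\|e\|_2/\sqrt n\to v$.

It remains to check that the feasible rotation is admissible. By (4) and (5), its first stage has $n^{-1}\|X(\hat\beta-\beta)\|_2^2=O_P(\delta^2)$. The lagged second moments of the residuals are therefore within $O_P(\delta)$ of the autocovariances of $e$, and $\hat\phi-\phi=O_P(\delta)$. The finitely many distinct entries of $R$ are smooth functions of $\phi$ in the stationary region. Hence $\|\hat R-R\|_\infty=O_P(\delta)=o_P(\Lambda^{-7})$. ∎

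### 6.5 Proof of Proposition 3.3

Put $r=2q$ and $\lambda=4\sqrt{\log p}$. By duality, minimizing (9) over $\Theta$ leaves the loss $\mathcal L(\mathcal M(y-Xb))$, where
$$\mathcal L(Y)=\max\{\langle H,Y\rangle:\|H\|_F\le1,\ \|H\|_2\le r^{-1/2}\}.$$
We may assume $B,N>4r$. Let $E=\mathcal M(e)=\sum_i\mu_iU_iV_i^\top$ be a singular value decomposition, with the $\mu_i$ decreasing. Almost surely $E$ has full rank.

**A maximizer at $E$.** Choose $\tau>0$ so that the numbers $h_i=\min(\mu_i/\tau,r^{-1/2})$ satisfy $\sum_ih_i^2=1$. Put $H=\sum_ih_iU_iV_i^\top$. Then $E=\tau H+E_0$, where $E_0$ involves only the at most $r$ indices with $h_i=r^{-1/2}$. Every feasible $H'$ satisfies
$$\langle H',E\rangle\le\tau+r^{-1/2}\|E_0\|_*=\langle H,E\rangle,$$
so $\mathcal L(E)=\langle H,E\rangle$.

Split $H=H_1+H_2$, where $H_1$ contains the first $q$ terms. Then $\|H_2\|_F^2\ge1/2$, and
$$\langle H_2,E\rangle\le\varrho:=\Big(\sum_{i>q}\mu_i^2\Big)^{1/2}.$$

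**Curvature.** Let $\mathcal P$ be the orthogonal projection onto the matrices $Y$ that satisfy $\langle Y,H\rangle=0$, and $U_i^\top Y=0$ and $YV_i=0$ for $i\le4r$. Such matrices also have $\langle Y,E\rangle=0$. For such a $Y$ with $\|Y\|_F\le1$, and for $0\le t\le1/(2\sqrt r)$, put
$$H_t=H_1+(1-2t^2)H_2+tY.$$

This matrix is feasible. Its three terms are orthogonal, so $\|H_t\|_F^2\le1-2t^2\|H_2\|_F^2+t^2\le1$. On the first $4r$ singular directions its operator norm is at most $r^{-1/2}$. On their complement it is at most $h_{4r+1}+t\le r^{-1/2}$.

Let $\Delta=\check\beta-\beta$ and $D=\mathcal M(X\Delta)$. Take $Y=-\mathcal PD/\|\mathcal PD\|_F$, or $Y=0$ if $\mathcal PD=0$. Then
$$\mathcal L(E-D)\ge\mathcal L(E)-2t^2\varrho-\langle H_1+(1-2t^2)H_2,D\rangle+t\|\mathcal PD\|_F.$$
The matrix $H_1+(1-2t^2)H_2$ is a convex combination of $H$ and $H_1$, both independent of $X$. Apply (5) to each of them. With probability at least $1-4/p$, the inner product is at most $\lambda\|\Delta\|_1/2$ for all these $t$. With $S=\mathrm{supp}(\beta)$, optimality of $\check\beta$ gives
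$$t\|\mathcal PD\|_F-2t^2\varrho\le\frac\lambda2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big). \tag{20}$$

**The error bound.** Taking $t=0$ shows that $\Delta\in\mathbb C$. Viewed as a projection of $\mathbb R^n$ that also deletes the discarded times, $\mathcal P$ is independent of $X$. Its kernel has dimension at most $4r(B+N)+B+1$. This is at most $c_0n/k$ if first $C_1$, and then $C$, is large enough. Lemma 6.2 gives $\|\mathcal PD\|_F\ge\frac14\sqrt n\|\Delta\|_2$.

The sample size condition allows $t=12\lambda\sqrt{s/n}$ in (20). This choice yields
$$\|\Delta\|_2\le192\,\lambda\sqrt s\,\varrho/n. \tag{21}$$

Finally, $\mathcal M(e^\circ)$ has rank at most $q$, so $\varrho\le\|e-e^\circ\|_2$ by the Eckart–Young theorem. By (11), the Gaussian vector $e-e^\circ$ has independent blocks, and its entries have variance at most $v_B^2$. Its covariance thus has trace at most $nv_B^2$ and norm at most $Bv_B^2$. Hence $\varrho\le2\sqrt n\,v_B$ with probability at least $1-\exp(-n/(2B))\ge1-1/p$. Since $v_B\le Cv_k$ by Lemma 2.2(b), the result follows from (21). ∎
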